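# Band depths for noisy random functions: minimax rates from sparse to dense designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth of noisy functional data is usually computed after smoothing each curve separately. We determine when this is optimal for the band depth, the half-region depth, and the supremum-norm versions of the adjusted band depth and the fixed-bandwidth h-mode depth. The data are $n$ curves of known Hölder smoothness $\beta$, whose vertical position has a bounded density given their shape. Each is observed at $m$ random points, with conditionally centred errors of bounded variance. If $m\ge(\ln n)^{4\beta+2+\eta}$ for a fixed $\eta>0$, incomplete observation adds to the minimax uniform risk a term of exact order $(\ln m/m)^{\beta/(2\beta+1)}$, and pre-smoothing attains it. The exponent $4\beta+2$ is sharp: for any smaller exponent, every pre-smoothing method loses a power of $m$. We find the minimax risk for all $n$ and $m$, up to logarithmic factors. To that accuracy it equals $m^{-\min(1,2\beta)}$ when $m\le\ln n$. The proofs connect the problem with approximate inclusion–exclusion.

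*Keywords:* Band depth; Functional data; Measurement error; Minimax rate; Polynomial approximation; Smoothing

## 1. Introduction

Random functions are recorded at finitely many points and with errors. Before a depth is applied to such data, each record is usually smoothed, and the results are treated as the true curves. Nagy and Ferraty [17] gave this practice a theoretical basis, extending the noiseless theory of [18]. They proved consistency of several pre-smoothed depths and obtained a rate for the integrated depth. In their simulations, depths built on the supremum norm were less stable than their $L^2$ counterparts. Their theory gives no rates for depths of band type, and does not say whether another use of the data could do better than pre-smoothing.

For the mean function, pooling the raw observations of all curves is known to be preferable, and the transition from sparse to dense designs is well understood [6,26]. Much less is known for depth. Wynne and Nagy [25] obtained rates for depths that are kernel mean embeddings, also for reconstructed curves. Kuelbs and Zinn [12] proved root-$n$ results for the half-region depth of completely observed curves, uniformly over restricted sets of functions. A depth for sparse data, based on reconstructed curves, was proposed in [20]. We know of no minimax result for a depth of band type under measurement error.

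In this paper we give such a result for Hölder curves that satisfy a density condition like that of [12]. Let $n$ be the number of curves, $m$ the number of points per curve, and $\beta$ the smoothness. Pre-smoothing pays the supremum-norm rate $(\ln m/m)^{\beta/(2\beta+1)}$ of a single regression problem [21]. We show that pooling cannot improve this term by more than a constant factor once $m\ge(\ln n)^{4\beta+2+\eta}$. For $m\le(\ln n)^{4\beta+2-\eta}$ it improves the term by a power of $m$, and we determine that power. For Lipschitz curves, and up to powers of $\ln m$, the price of incomplete observation is
$$
m^{-1}\ \text{ if } m\le\ln n,\qquad m^{-1/5}(\ln n)^{-4/5}\ \text{ if }\ln n\le m\le(\ln n)^6,\qquad m^{-1/3}\ \text{ if } m\ge(\ln n)^6 .
$$

Several ideas are borrowed. Polynomial approximation and moment matching were developed for non-smooth functionals in [5,11,13]. They also govern the scalar problem of estimating a distribution from repeated measurements [24,27]. Linial and Nisan [14] showed that the probability of a union of $N$ events is nearly determined by intersections of about $\sqrt N$ events, and not by fewer; see also [3,19]. Our two-stage priors are a statistical version of dual block composition from complexity theory [4]. The weighted tree behind our estimator adapts the electrical-network view of quantum search [1,2].

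Section 2 describes the model and Section 3 the depths. The main results are in Section 4. Section 5 contains the inclusion–exclusion formula used by the estimator, and two further consequences. All proofs are in the Appendix.

## 2. Noisy functional data

Fix $\beta,L,\sigma>0$, $A\ge4$ and $c_T\in(0,1]$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal W$ be the set of $\ell$ times differentiable functions $w$ on $[0,1]$ such that
$$
w(0)=0,\qquad \|w^{(i)}\|_\infty\le L\quad(1\le i\le\ell),\qquad |w^{(\ell)}(s)-w^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}.
$$
We write a random function $X\sim P$ as $X=Z+W$, with position $Z=X(0)$ and shape $W=X-X(0)$. The *record* of the $i$th curve consists of the pairs
$$
(T_{i,j},X^*_{i,j}),\qquad X^*_{i,j}=X_i(T_{i,j})+\varepsilon_{i,j},\qquad j\in\{1,\dots,m\}.
$$
The $n$ curves, together with their records, are independent and identically distributed (i.i.d.). Throughout, $n,m\ge3$. We assume the following.

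**(B1)** $W\in\mathcal W$ almost surely, and $\mathrm E Z^2\le A$.

**(B2)** Given $W$, the variable $Z$ has a density bounded by $A$.

**(B3)** Given $X_i$, the pairs $(T_{i,j},\varepsilon_{i,j})$ are i.i.d. The law $P_T$ of $T_{i,j}$ does not depend on $X_i$ and has a density of at least $c_T$. Moreover, $\mathrm E(\varepsilon_{i,j}\mid X_i,T_{i,j})=0$ and $\mathrm E(\varepsilon_{i,j}^2\mid X_i,T_{i,j})\le\sigma^2$.

For $\beta\le1$, (B1) corresponds to condition (A1\*) of [17]. Condition (B3) corresponds to their (A3) and (A4), but lets the law of the errors depend on the curve. Condition (B2) strengthens absolute continuity of the marginals. It holds if an independent variable with a bounded density is added to the curve, a device used in [12]. Without some such condition, band depths can be degenerate or inconsistent [10,12].

The constants above are known. The law $P_T$ and the law of the errors are not.

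## 3. Depth functionals of band type

Fix $J\ge1$. For arbitrary functions $u,v\colon[0,1]\to[-\infty,\infty]$, put
$$
G(u,v;P)=\mathsf P\Big\{\min_{j\le J}X_j(t)\le u(t)\ \text{ and }\ \max_{j\le J}X_j(t)\ge v(t)\ \text{ for all }t\Big\},
$$
where $X_1,\dots,X_J$ are independent with law $P$. Let $x\in\mathcal C[0,1]$.

**Definition** ([15])**.** The band depth of order $J\ge2$ is $BD(x;P)=G(x,x;P)$.

In [15] these probabilities are added over the orders $2,\dots,J$. For $J=2$ the two definitions agree.

**Definition** ([16])**.** The half-region depth is $HD(x;P)=\min\{G(x,-\infty;P),G(\infty,x;P)\}$, with $J=1$.

**Definition** ([7,10])**.** The adjusted band depth in the supremum norm is
$$
bD(x;P)=\mathrm E\,K_D[d_\infty\{x,B(X_1,\dots,X_J)\}]=\int_0^\infty G(x+r,x-r;P)\,|K_D'(r)|\,\mathrm dr ,
$$
where $d_\infty$ is the supremum distance from $x$ to the band $B$ of the $J$ curves. For $J=1$ this is the h-mode depth with a fixed bandwidth.

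We assume that $K_D(0)=1$, that $K_D'$ is continuous, bounded, and negative on $(0,\infty)$, and that $rK_D(r)$ is bounded. Examples are $e^{-r}$ and $e^{-r^2/2}$.

From now on $D$ is any of $BD$, $HD$ and $bD$. The risk of an estimator $\widehat D$ and the minimax risk are
$$
\mathcal R(\widehat D)=\sup\ \mathrm E\sup_{x\in\mathcal C[0,1]}|\widehat D(x)-D(x;P)|,\qquad \mathcal R_{n,m}=\inf_{\widehat D}\mathcal R(\widehat D).
$$
The first supremum runs over all models that satisfy (B1)–(B3). Expectations are outer expectations where necessary.

A *pre-smoothing estimator* is one of the form $D(\cdot;\widetilde P_n)$. Here $\widetilde P_n$ is the empirical measure of curves $\widetilde X_1,\dots,\widetilde X_n$, and $\widetilde X_i$ is computed from the $i$th record alone, by any measurable rule.

The positive constants $c$ and $C$ depend only on $\beta,L,A,\sigma,c_T,J,K_D$, and on $\eta$ where it appears.

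## 4. Rates of convergence

The error caused by the finite number of curves is described by
$$
r_n=\begin{cases}n^{-\min\{\beta/(1+\beta),\,1/2\}}&\text{for } BD\text{ and }HD,\\ n^{-\min(\beta,\,1/2)}&\text{for } bD.\end{cases}
$$
Put $\bar r_n=r_n\ln n$ for $BD$ and $HD$ with $\beta\ge1$, and for $bD$ with $\beta=1/2$. In all other cases put $\bar r_n=r_n$. This term is handled by the classical arguments for sets with Hölder boundaries [9]. Our subject is the term that must be added to it.

### 4.1. Rate of convergence for smoothed random functions

Write $\delta_m=(\ln m/m)^{\beta/(2\beta+1)}$.

**Theorem 1.** *For all $n$ and $m$,*

*(i) some pre-smoothing estimator has risk at most $C(\bar r_n+\delta_m)$;*

*(ii) every pre-smoothing estimator has risk at least $c(r_n+\delta_m)$.*

### 4.2. Minimax rate of depth for noisy functions

The next result applies to all estimators, including those that pool the records.

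**Theorem 2.** *Let $\eta>0$. If $m\ge(\ln n)^{4\beta+2+\eta}$, then*
$$
c(r_n+\delta_m)\le\mathcal R_{n,m}\le C(\bar r_n+\delta_m).
$$

To describe all designs, put $\kappa=\min(m,\ln n)$ and
$$
\omega^*=\begin{cases}\kappa^{2\beta}&\text{if }\beta\le1/2,\\ \kappa\,(m/\kappa)^{(2\beta-1)/(4\beta+1)}&\text{if }\beta>1/2,\end{cases}\qquad e_{n,m}=\min\{m^{-\beta/(2\beta+1)},\,1/\omega^*\}.
$$

**Theorem 3.** *For all $n$ and $m$,*
$$
c\{r_n+e_{n,m}(\ln m)^{-3}\}\le\mathcal R_{n,m}\le C\{\bar r_n+e_{n,m}(\ln m)^{6}\}.
$$

The values of $e_{n,m}$ are as follows.

| Design | $\beta\le1/2$ | $\beta>1/2$ |
|---|---|---|
| $m\le\ln n$ | $m^{-2\beta}$ | $m^{-1}$ |
| $\ln n\le m\le(\ln n)^{4\beta+2}$ | $(\ln n)^{-2\beta}$ | $m^{-\frac{2\beta-1}{4\beta+1}}(\ln n)^{-\frac{2\beta+2}{4\beta+1}}$ |
| $m\ge(\ln n)^{4\beta+2}$ | $m^{-\frac{\beta}{2\beta+1}}$ | $m^{-\frac{\beta}{2\beta+1}}$ |

If $m\le(\ln n)^{4\beta+2-\eta}$, Theorem 3 gives $\mathcal R_{n,m}\le Cm^{-\beta/(2\beta+1)-c}$. By Theorem 1(ii), every pre-smoothing estimator then loses a power of $m$. Hence the exponent $4\beta+2$ in Theorem 2 cannot be lowered.

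When $\bar r_n=r_n$, the theorems also show that the rate $r_n$ is attainable if and only if $m$ is at least of order $r_n^{-(2\beta+1)/\beta}\ln n$. For the band depth with $\beta<1$ this order is $n^{(2\beta+1)/(\beta+1)}\ln n$. For $bD$ with Lipschitz curves it is $n^{3/2}\ln n$.

The exponent $4\beta+2$ has a heuristic explanation. A barely detectable excursion out of a band may hide in any of $N=m^{1/(2\beta+1)}$ intervals. The probability that there is none depends on interactions between $\sqrt N$ intervals. A sample of $n$ noisy records reveals interactions only up to an order of about $\ln n$. Pooling therefore starts to help when $\ln n$ reaches $\sqrt N$.

All lower bounds use the uniform design. They hold for independent Gaussian errors, except in the case $\beta>1/2$, $m<\ln n$ of Theorem 3. In that case we use i.i.d. non-Gaussian errors independent of the curve for $BD$ and $HD$, and errors whose law depends on the curve for $bD$. We do not determine the exact logarithmic factors in Theorem 3, and we do not propose its estimator as a practical algorithm.

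## 5. General approximation results

Call the $2^j$ dyadic intervals that partition $[0,1]$ the *cells of level $j$*. Fix integers $j_1,q\ge1$. A set $S$ of cells of level $j_1$ is *admissible* if, for every $j\le j_1$, its members lie in at most $10qj_12^{j/2}$ cells of level $j$.

**Theorem 4.** *There are numbers $\gamma_S$, indexed by the admissible sets, such that $\sum_S|\gamma_S|\le\exp(20qj_12^{j_1/2})$ and*
$$
\Big|\prod_Iz_I-\sum_S\gamma_S\prod_{I\in S}z_I\Big|\le2^{-q}
$$
*for all $z_I\in\{0,1\}$, where $I$ runs over the cells of level $j_1$.*

The square-root saving of [14,19] is thus available at all scales at once. We need this because the coarse components of a curve are the most expensive ones to resolve.

The same methods give two results of separate interest.

**Theorem 5.** *(i) Theorems 1–3 hold, with $r_n=\bar r_n=n^{-1/2}$, for estimating the distribution function of $\max_tX(t)$ in the supremum norm.*

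*(ii) Suppose that two models satisfying (B1)–(B3) give the same law to a record. Then their depths differ uniformly by at most $Cm^{-\min(1,2\beta)}(\ln m)^6$. For some such pair, the uniform distance is at least $cm^{-\min(1,2\beta)}$.*

## Appendix. Proofs of the theoretical results

Put $b=\min(\beta,1)$. All curves satisfy $|X(s)-X(t)|\le L|s-t|^b$. The norm $\|\cdot\|$ of a signed measure is the total mass of its variation.

In each cell we fix $\ell+1$ equispaced interior points, called its *nodes*. Let $\Pi_jf$ be the function that, on each cell of level $j$, is the polynomial of degree at most $\ell$ interpolating $f$ at the nodes. Then
$$
\|\Pi_jf\|_\infty\le C\|f\|_\infty,\qquad\|\Pi_jX-X\|_\infty\le C2^{-j\beta}.
$$
The upper bounds are trivial for bounded $m$, so in their proofs we take $m$ large. Facts about polynomials are collected in A.6.

### A.1. Proof of Theorem 1(i) and of the upper bound in Theorem 2

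**Lemma 1.** *For all $u,v$ and $\epsilon>0$, $\ 0\le G(u+\epsilon,v-\epsilon;P)-G(u,v;P)\le2JA\epsilon$.*

**Proof.** Given $W_i$ and the other curves, the event $\{\min_jX_j\le u\}$ says that $Z_i$ lies in a half-line. By (B2), lowering $X_i$ by $\epsilon$ raises its probability by at most $A\epsilon$. Lower the $J$ curves one at a time, and treat the maximum in the same way. □

**Lemma 2.** *Let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Then*
$$
\mathrm E\sup_{u,v}|G(u,v;P_n)-G(u,v;P)|\le C\bar r_n,\qquad \mathrm E\sup_x|bD(x;P_n)-bD(x;P)|\le C\bar r_n ,
$$
*with the rate of $BD$ in the first bound and that of $bD$ in the second.*

**Proof.** Both statistics are within $J^2/n$ of a U-statistic with kernel
$$
\min\big[\Psi\{\sup(\min_jy_j-u)\},\ \Psi\{\sup(v-\max_jy_j)\}\big],
$$
where $\Psi(s)=\mathbf 1(s\le0)$ or $\Psi(s)=K_D\{\max(s,0)\}$. A U-statistic is an average, over permutations, of means of $\lfloor n/J\rfloor$ i.i.d. terms. It suffices to bound one such mean.

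We construct brackets for the first entry of the minimum; the second is symmetric. The function $y=\min_jy_j$ is Hölder with exponent $b$ and constant $L$. Hence $\sup(y-u)=\sup(y-u_*)$, where $u_*(t)=\inf_s\{u(s)+L|s-t|^b\}$. The function $u_*$ is either identically infinite or Hölder with the same parameters.

For small $\epsilon$, the functions $u_*$ with $|u_*(0)|\le2/\epsilon$ have a uniform $\epsilon$-net of size $\exp(C\epsilon^{-1/b})$ [23, Theorem 2.7.1]. For all other $u_*$, the entry is within $C\epsilon$ of $1$ or of $0$, according to the sign of $u_*(0)$, unless $|y(0)|>1/\epsilon$. That event has probability at most $C\epsilon^2$.

Take $\epsilon=2^{-i}$, and use Lemma 1 or the boundedness of $K_D'$. We obtain $\exp(C2^{i/b})$ brackets of $L^1$ width $C2^{-i}$ and $L^2$ width $C2^{-i\vartheta}$, where $\vartheta=1/2$ for the indicator and $\vartheta=1$ for $K_D$.

Intersect the brackets of levels $i\le i_*$. To the finite class of endpoints of the nonempty intersections, apply the bracketing inequality [23, Theorem 2.14.2]. For functions with values in $[0,1]$, it bounds the expected uniform error of a mean of $k$ terms by $Ck^{-1/2}\int_0^1\{1+\ln N_{[\,]}(s,L^2)\}^{1/2}\mathrm ds$. The expected error over the original class is therefore at most
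$$
C2^{-i_*}+Cn^{-1/2}\sum_{i\le i_*}2^{i\{1/(2b)-\vartheta\}}.
$$
Choose $2^{-i_*}$ of order $r_n$. □

The next lemma is a median-of-means construction.

**Lemma 3.** *There are constants $C_1,C_2$ with the following property. Let $h=2^{-j_0}\le1$, and let $k\ge2\ln m$ be an integer with $mh^{2\beta+1}\ge C_1k$. From the first $\lfloor m/2\rfloor$ observations of a record one can determine an event $\mathcal G$ and a function $\widetilde X$, polynomial of degree at most $\ell$ on each cell $I$ of level $j_0$, such that*
$$
\mathsf P(\mathcal G^c)\le1/m,\qquad\mathrm E(\Theta^k;\ \mathcal G,\ \Theta>1)\le C/m,\tag{A.1}
$$
*where $\Theta=\prod_I\Theta_I$ and $\Theta_I=\max\{1,\sup_I|\widetilde X-X|/(C_2h^\beta)\}$.*

**Proof.** Split each cell into $2\ell+1$ equal parts and keep the $\ell+1$ odd-numbered ones. Let $\mathcal G$ be the event that each kept part contains at least $(2k+1)\lceil h^{-2\beta}\rceil$ design points. For large $C_1$, Chernoff's inequality gives $\mathsf P(\mathcal G^c)\le1/m$. Outside $\mathcal G$ put $\widetilde X=0$.

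On $\mathcal G$, form in each cell $2k+1$ groups of $\lceil h^{-2\beta}\rceil$ disjoint tuples. Each tuple has one design point in every kept part. Interpolate the responses of each tuple by a polynomial. Given $X$ and the design, these polynomials are independent. At each point of the cell they have bias at most $Ch^\beta$ and variance at most $C$. Each group mean thus has mean squared error at most $Ch^{2\beta}$.

At each node take the median of the group means, and let $\widetilde X$ interpolate these medians. Let $s\ge1$. For large $C_2$, the event $\Theta_I>s$ forces $k+1$ group means, at one of the nodes, to make errors that each have probability at most $\{16(\ell+1)s^2\}^{-1}$. Hence, conditionally,
$$
\mathsf P(\Theta_I>s)\le(2s)^{-2k},\qquad \mathrm E(\Theta_I^k;\Theta_I>1)\le2\cdot4^{-k}\le2m^{-2}.
$$
There are at most $m$ cells, and the $\Theta_I$ are conditionally independent. The expectation in (A.1) is thus at most $(1+2m^{-2})^m-1$. □

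Apply Lemma 3 with $k=\lceil2\ln m\rceil$ and the smallest permitted $h$. Then $\epsilon=C_2h^\beta\le C\delta_m$. The fraction $F$ of curves with $\|\widetilde X_i-X_i\|_\infty>\epsilon$ has mean at most $C/m$. Moreover,
$$
G(u-\epsilon,v+\epsilon;P_n)-JF\le G(u,v;\widetilde P_n)\le G(u+\epsilon,v-\epsilon;P_n)+JF,
$$
and $|bD(x;\widetilde P_n)-bD(x;P_n)|\le C\epsilon+JF$. Lemmas 1 and 2 complete the proof. □

### A.2. Proofs of the lower bounds

Write $\operatorname{dist}(P,P')=\sup_x|D(x;P)-D(x;P')|$. We use Le Cam's two-point bound [22, Chapter 2] in this form: if the laws of one record under two models differ by at most $1/n$ in norm, then $\mathcal R_{n,m}\ge c\operatorname{dist}(P,P')$.

#### A.2.1. Reduction to the law of the shape

Let $0<\epsilon\le a\le1/4$. Let $\bar\nu$ be a distribution on functions $w\in\mathcal W$ that vanish on $[0,1/2]$ and satisfy $|w|\le a$. For a distribution $\nu\le2\bar\nu$, define $P_\nu$ as follows.

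For $bD$, let $Z$ be uniform on $(1,2)$, and let $W\sim\nu$ be independent of it. For $BD$ and $HD$, mix three components, with $Z$ and $W$ independent in each:

- a lower one, of weight $(1-\epsilon)/4$, with $Z$ uniform on $(-2,-1)$ and $W\sim\bar\nu$;
- a middle one, of weight $\epsilon$, with $Z$ uniform on $(-\epsilon,0)$ and $W\sim\nu$;
- an upper one, of weight $3(1-\epsilon)/4$, with $Z$ uniform on $(1,2)$ and $W\sim\bar\nu$.

The conditional density of $Z$ is at most $2/(1-\epsilon)$, so (B1) and (B2) hold.

**Lemma 4.** *Let $\psi$ be continuous, vanish on $[0,1/2]$ and satisfy $0\le\psi\le a$. If $\nu(W\le\psi+r)-\nu'(W\le\psi+r)\ge\Delta\ge0$ for all $r\in(0,\epsilon)$, then*
$$
\operatorname{dist}(P_\nu,P_{\nu'})\ge\epsilon(c\Delta-Ca).
$$

**Proof.** Put $F(r)=\nu(W\le\psi+r)$. A middle curve is below $\psi$ at $t=0$. Therefore
$$
HD(\psi;P_\nu)=P_\nu(X\le\psi)=(1-\epsilon)/4+\int_0^\epsilon F(r)\,\mathrm dr .
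$$
For $BD$, tuples with two or more middle curves have probability $O(\epsilon^2)$. A single middle curve matters only if all the other curves are upper ones. The band then contains $\psi$ exactly when the middle curve is below $\psi$. Up to a term that does not depend on $\nu$,
$$
BD(\psi;P_\nu)=J\{3(1-\epsilon)/4\}^{J-1}\int_0^\epsilon F(r)\,\mathrm dr+O(\epsilon^2).
$$

For $bD$, let $\psi_1(t)=\psi(t)-\epsilon(1-2t)_+$, $Z_*=\min_jZ_j$ and $M=\sup(\min_jX_j-\psi)\ge Z_*$. The distances of $\psi$ and $\psi_1$ from the band are $M$ and $\max(M,Z_*+\epsilon)$. Hence
$$
bD(\psi;P_\nu)-bD(\psi_1;P_\nu)=\mathrm E\int_0^\epsilon\mathbf 1(M\le Z_*+r)\,|K_D'(Z_*+r)|\,\mathrm dr .
$$
Outside an event of probability $O(a)$, the $Z_j$ are more than $2a$ apart. Then $\min_jX_j$ is the curve that starts at $Z_*$. The last display therefore equals $\int_0^\epsilon F(r)\,\mathrm E|K_D'(Z_*+r)|\,\mathrm dr+O(a\epsilon)$, and $\mathrm E|K_D'(Z_*+r)|\ge c$.

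In each case, subtract the corresponding formula for $\nu'$. □

Fix a smooth function $g$ with support in $(0,1)$, $0\le g\le1$ and $\max g=1$. Split $[1/2,1]$ into $N$ equal intervals, and let $g_k$ be $g$ rescaled to the $k$th interval. Put $a=c_1N^{-\beta}$, with $c_1$ small. Then $a\sum_k\xi_kg_k\in\mathcal W$ whenever all $|\xi_k|\le1$.

#### A.2.2. The term $r_n$

Consider constant curves, uniform on $(-2,-1)$ with probability $s$ and on $(1,2)$ otherwise. Take $x\equiv0$ for $BD$ and $HD$, and $x\equiv-2$ for $bD$. The depth of $x$ differs at $s=1/4$ and $s=1/2$. It therefore changes by at least $cn^{-1/2}$ over some step of length at most $n^{-1/2}$ in $[1/4,1/2]$. The two corresponding samples have bounded Kullback–Leibler divergence, so $\mathcal R_{n,m}\ge cn^{-1/2}$ [22, Theorem 2.2].

Next take $\epsilon=a$, and let $\bar\nu$ be uniform on the $2N$ functions $\pm ag_k$. For $\theta\in\{-1,1\}^N$, let $\nu_\theta$ be uniform on the functions $\theta_kag_k$. Suppose that $\theta$ and $\theta'$ differ in $H$ places. After exchanging them if necessary, the set $S=\{k:\theta_k<\theta'_k\}$ has at least $H/2$ elements. Lemma 4 with $\psi=a\sum_{k\notin S}g_k$ gives
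$$
\operatorname{dist}(P_{\nu_\theta},P_{\nu_{\theta'}})\ge a(cH/N-Ca).
$$
Changing one sign moves mass $a/N$ for $BD$ and $HD$, and mass $1/N$ for $bD$. Take the least $N$ for which this mass is at most $1/(2n)$. By Assouad's lemma [22, Theorem 2.12], every estimator of $\theta$ has worst-case expected Hamming error at least $N/4$.

Apply this to the $\theta$ whose depth is nearest to $\widehat D$. For small $c_1$ we get $\mathcal R_{n,m}\ge ca$. Here $a$ is of order $n^{-\beta/(1+\beta)}$ or $n^{-\beta}$, respectively. Thus $\mathcal R_{n,m}\ge cr_n$.

#### A.2.3. Two-stage priors

**Lemma 5.** *Fix $\eta_0\in(0,1]$. Let $N$ and $R\ge0$ be integers, and let $\rho,\zeta\in(0,1]$ with $N\zeta\ge16$. Let $\mu_0,\mu_1$ be distributions on $[-1,1]$ with the same first $R$ moments, such that*
$$
\mu_0((0,1])\le1/(2N),\qquad\mu_1(\{\rho\})\ge\zeta.\tag{A.2}
$$
*Then there are $P_0,P_1$ satisfying (B1) and (B2) with $\operatorname{dist}(P_0,P_1)\ge c\rho N^{-\beta}$, where $c$ may depend on $\eta_0$.*

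*Suppose also that $R\ge\max(\eta_0\ln N,\,mN^{-2\beta-1})$. Under the uniform design and $\mathcal N(0,\sigma^2)$ errors, the laws of one record then differ in norm by at most $\exp(-R\sqrt{N\zeta}/4)$.*

**Proof.** Let $d=\lfloor\sqrt{N\zeta}/4\rfloor$. Lemma 6(iii) provides distributions $\alpha_0,\alpha_1$ on $[0,1]$ with the same first $d$ moments, such that $\alpha_0(\{0\})\ge1/3$ and $\alpha_1$ is supported on $[1/(4d^2),1]$.

Draw $p\sim\alpha_i$. Given $p$, draw $\xi_1,\dots,\xi_N$ independently from $(1-p)\mu_0+p\mu_1$. Let $\nu_i$ be the law of $W=a\sum_k\xi_kg_k$. Put $\bar\nu=(\nu_0+\nu_1)/2$, $\epsilon=a\rho$ and $P_i=P_{\nu_i}$. For $0<r<\epsilon$,
$$
\nu_0(W\le r)\ge1/6,\qquad\nu_1(W\le r)\le\exp\{-N\zeta/(4d^2)\}\le e^{-4}.
$$
For small $c_1$, Lemma 4 with $\psi=0$ gives the first assertion.

For the second, only the component in which $W\sim\nu_i$ matters. Condition on $Z$ and on the design. Let $m_k$ be the number of design points in the $k$th interval. Let $f_{i,k}$ be the density of the responses at those points when $\xi_k\sim\mu_i$. Given $p$, the responses in $[1/2,1]$ have density
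$$
\prod_{k=1}^N\{f_{0,k}+p(f_{1,k}-f_{0,k})\}.\tag{A.3}
$$
Expand this product and integrate against $\alpha_0-\alpha_1$. The terms of degree at most $d$ in $p$ vanish. The conditional laws thus differ by at most $\sum_{|S|>d}\prod_{k\in S}\Delta_k$, where $\Delta_k=\int|f_{1,k}-f_{0,k}|$.

Put $\lambda=16e^{3+2/\eta_0}$, and decrease $c_1$ so that $\lambda c_1^2\le\sigma^2$. Let $s_k=a^2\sum_jg_k(T_j)^2/\sigma^2\le a^2m_k/\sigma^2$. The Cauchy–Schwarz inequality, with the Gaussian density for $\xi_k=0$ as reference, gives
$$
\Delta_k^2\le\iint e^{s_k\xi\xi'}\,\mathrm d(\mu_1-\mu_0)(\xi)\,\mathrm d(\mu_1-\mu_0)(\xi')\le4\sum_{i>R}\frac{s_k^i}{i!}\le4\lambda^{-R}e^{\lambda s_k}.
$$
The sum $\sum_{k\in S}m_k$ is binomial with parameters $m$ and $|S|/(2N)$. Since $\lambda a^2/\sigma^2\le N^{-2\beta}\le1$, its moment generating function yields
$$
\mathrm E\prod_{k\in S}\Delta_k\le\{2\lambda^{-R/2}\exp(mN^{-2\beta-1}/2)\}^{|S|}\le\{2(e/\lambda)^{R/2}\}^{|S|}\le\{e^{-R}/(2N)\}^{|S|}.
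$$
There are at most $N^i$ sets of size $i$. Summing over $|S|>d$ gives at most $e^{-R(d+1)}$. □

#### A.2.4. Lower bounds in Theorem 2 and Theorem 1(ii)

Choose $\eta_0$ so that $(1-2\eta_0)/(4\beta+2)>1/(4\beta+2+\eta)$. Put
$$
N=\lceil C'(m/\ln m)^{1/(2\beta+1)}\rceil,\qquad R=\lceil\eta_0\ln N\rceil,
$$
with $C'$ so large that $mN^{-2\beta-1}\le R$. Lemma 6(i) gives (A.2) with $\rho=1$ and $\zeta=6^{-R}\ge N^{-2\eta_0}/6$. For large $m$, Lemma 5 yields $P_0,P_1$ with $\operatorname{dist}(P_0,P_1)\ge c\delta_m$, whose records have laws within
$$
\exp\{-m^{1/(4\beta+2+\eta)}\}\tag{A.4}
$$
of each other. Under the hypothesis of Theorem 2 this is at most $1/n$, and Le Cam's bound applies. If $m$ is bounded, so is $n$, and A.2.2 suffices. This proves Theorem 2.

For Theorem 1(ii), take the same pair with $\eta=1$, and let $n$ be arbitrary. For large $m$, (A.4) is at most $1/m$. Each $G(u,v;\widetilde P_n)$ is an average of $[0,1]$-valued functions of at most $J$ records. Its expectations under the two models therefore differ by at most $J/m$. The same holds for $BD$ and $bD$. For $HD$, exchanging the minimum and the expectation costs at most $n^{-1/2}$ under each model. Hence
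$$
2\mathcal R\{D(\cdot;\widetilde P_n)\}\ge c\delta_m-J/m-2n^{-1/2}.
$$
Together with $\mathcal R_{n,m}\ge cr_n\ge cn^{-1/2}$, this proves the claim for large $m$. For bounded $m$, use the bound $\mathcal R_{n,m}\ge cm^{-2\beta}$ proved below. □

#### A.2.5. Lower bound in Theorem 3

Suppose first that $m\ge\ln n$, so that $\kappa=\ln n$. For $N\ge256$, put
$$
R=\lceil\ln N+mN^{-2\beta-1}+16\kappa N^{-1/2}\rceil .
$$
Lemma 6(ii) gives (A.2) with $\zeta=1/16$ and $\rho\ge c/\{R(\ln N)^2\}$. In Lemma 5, with $\eta_0=1$, the laws of a record are then within $1/n$. Thus
$$
\mathcal R_{n,m}\ge\frac{c\,(\ln N)^{-3}}{N^\beta+mN^{-\beta-1}+\kappa N^{\beta-1/2}} .
$$
If $\beta\le1/2$, take $N$ of order $\max\{m^{1/(2\beta+1)},\kappa^2\}$. If $\beta>1/2$, take $N$ of order $\min\{m^{1/(2\beta+1)},(m/\kappa)^{2/(4\beta+1)}\}$. In both cases the denominator is at most $C/e_{n,m}$, and $\ln N\le C\ln m$.

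If $m<\ln n$, then $e_{n,m}=m^{-\min(1,2\beta)}$. We exhibit pairs of models whose records have exactly the same law. The resulting bounds hold for every $n$.

*Distance $cm^{-2\beta}$, for all three depths.* In Lemma 5 take $R=0$, $\rho=\zeta=1$ and $N=16m^2$, with $\mu_0$ and $\mu_1$ the point masses at $0$ and $1$. Then $d=m$. At most $m$ intervals contain a design point, so (A.3) has degree at most $m$ in $p$. The two laws coincide.

*Distance $c/m$, for $bD$.* In Lemma 5 take $N=256$, $R=m$ and the measures of Lemma 6(ii). Let each response equal $Z\pm\sigma$ with probabilities $\{1\pm W(T)/\sigma\}/2$. Since $a\le\sigma$, this is well defined and satisfies (B3). Given $Z$ and the design, the likelihood has degree at most $m$ in each $\xi_k$. Hence $f_{0,k}=f_{1,k}$, and the laws coincide.

*Distance $c/m$, for $BD$ and $HD$.* The density $f(z)=3(2\pi)^{-1}(\sin z/z)^4$ has variance $3/4$, and its Fourier transform vanishes outside $[-4,4]$. Let the variables $\varepsilon_{i,j}/\sigma$ have density $f$, independently of everything else. Let $X\equiv Z$, where $Z$ has one of the densities $f(z)\{1\pm\sin(\lambda z)\}$. Here $\lambda\ge4+4m/\sigma$ is a sufficiently large multiple of $2\pi$, of order $m$.

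The characteristic function of the responses is $\varphi_Z(\sum_js_j)\prod_j\varphi_\varepsilon(s_j)$, which does not depend on the sign. Integration by parts gives
$$
F_\pm=\mathsf P(Z\le-1)=\int_{-\infty}^{-1}f\ \mp\ f(-1)/\lambda+O(\lambda^{-2}).
$$
The depth of $x\equiv-1$ is $1-F_\pm^J-(1-F_\pm)^J$ for $BD$ and $F_\pm$ for $HD$. Since $\int_{-\infty}^{-1}f<1/2$, the two values differ by at least $c/m$. □

### A.3. Proof of Theorem 4

The cells of levels $0,\dots,j_1$ form a binary tree. Replace the edge from a cell of level $j$ to its parent by a path of $\lceil2^{(j_1-j)/2}\rceil$ edges, each of conductance $2^{-j/2}$. Put $\Lambda=4j_12^{j_1/2}$. The sum $\mathcal V$ of the weighted degrees is at most $\Lambda$. So is the sum of the resistances along any simple path.

Let $\mathsf M$ be the transition operator of the lazy random walk on this network. It is self-adjoint on $L^2$ of the stationary distribution, with spectrum in $[0,1]$. Let $\mathsf Z$ be multiplication by $z_I$ at the leaf $I$, and by $1$ at the other vertices. Put $\mathsf M_z=\mathsf Z\mathsf M\mathsf Z$.

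If all $z_I=1$, then $\mathsf M_z1=1$. Otherwise every $f$ in the range of $\mathsf Z$ vanishes at some leaf. Let $\mathcal E(f)$ be the sum, over the edges, of the conductance times the squared increment of $f$. The Cauchy–Schwarz inequality along paths from that leaf gives $\max f^2\le\Lambda\mathcal E(f)$. Therefore
$$
\langle f,f-\mathsf Mf\rangle=\mathcal E(f)/(2\mathcal V)\ge s\langle f,f\rangle,\qquad s=1/(2\Lambda^2),
$$
and the spectrum of $\mathsf M_z$ lies in $[0,1-s]$.

Let $k=\lceil(q+1)\Lambda\rceil$, let $\mathsf T_k$ be the Chebyshev polynomial, and put
$$
Q(y)=\mathsf T_k\{y/(1-s)\}\big/\mathsf T_k\{1/(1-s)\}.
$$
The denominator is at least $\frac12(1+1/\Lambda)^k\ge2^q$. Thus $Q(1)=1$, $|Q|\le2^{-q}$ on $[0,1-s]$, and $|Q|\le1$ on $[-1,1]$. It follows that $\langle1,Q(\mathsf M_z)1\rangle$ is within $2^{-q}$ of $\prod_Iz_I$.

For $1\le i\le k$ we have $\langle1,\mathsf M_z^i1\rangle=\mathrm E\prod_{I\in S}z_I$, where $S$ is the set of leaves visited by a stationary walk of $i$ steps. To pass between leaves in different cells of level $j$, the walk needs at least $2^{(j_1-j)/2}$ steps. So $S$ meets at most $1+k2^{(j-j_1)/2}\le10qj_12^{j/2}$ such cells, and is admissible. Finally, by A.6, the absolute values of the coefficients of $Q$ sum to at most $6^k\le\exp(20qj_12^{j_1/2})$. □

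### A.4. Proof of the upper bound in Theorem 3

We round the multiscale coefficients of $X$ at random, with probabilities that are polynomials in those coefficients. The marginals of the rounded curve on admissible sets can then be estimated without bias. Theorem 4 assembles $G$ from these marginals.

*Step 1: parameters.* Put $\omega=c_0\omega^*/(\ln m)^5$, with a small constant $c_0\in(0,1)$. If $\omega<m^{\beta/(2\beta+1)}$, the claim follows from Theorem 1(i). Assume the opposite, so that $e_{n,m}=1/\omega^*$. By the definitions in Section 3, it suffices to estimate $G$ uniformly in $u,v$ with mean error $C(\ln m)/\omega$. The constants $C$ below do not depend on $c_0$.

If $\beta\le1/2$, let $h=1$. Otherwise let $h$ be the least power of two that is at least $(\kappa/m)^{2/(4\beta+1)}$. Write $h=2^{-j_0}$. In both cases
$$
m\ge mh^{\beta+1}\ge\omega^*\ge\omega\ge m^{\beta/(2\beta+1)},\tag{A.5}
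$$
which implies $h^{-\beta}\le\omega$. Let $j_1$ be the least integer with $2^{j_1\beta}\ge\omega$. Then $j_0\le j_1\le C\ln m$. For $j_0\le j\le j_1$, put
$$
q=\lceil(1+1/\beta)\log_2m\rceil,\quad p_j=\lceil\omega2^{-j\beta}\rceil,\quad d_j=(\ell+1)qp_j,\quad d=\sum_{j=j_0}^{j_1}\lceil10qj_12^{j/2}\rceil d_j .
$$
We have $d\le C(\ln m)^4\,\omega\max_j2^{j(1/2-\beta)}$. The maximum is attained at $j_1$ if $\beta\le1/2$, and at $j_0$ otherwise. In both cases $\omega\max_j2^{j(1/2-\beta)}\le C\kappa\omega/\omega^*$. Hence
$$
d\ln m\le Cc_0\min(m,\ln n).\tag{A.6}
$$
For small $c_0$, (A.6) gives $2d\le m/2$, and (A.5) shows that Lemma 3 applies with $k=2d_{j_0}$. For each record, let $\widetilde X$, $\mathcal G$, $\Theta_I$ and $\Theta$ be as in that lemma.

*Step 2: point evaluations.* Partition $[0,1]$ into $\lceil m^{1/b}\rceil$ equal intervals $U$. Let $\widehat P_T$ be the empirical law of the first design points of the first $\lfloor n/2\rfloor$ records. These records are not used again. By Chebyshev's inequality,
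$$
|P_T(U)/\widehat P_T(U)-1|\le1/m\quad\text{for all }U,
$$
except with probability $m^C/n$. By (A.6) this probability is at most $1/m$. We condition on a value of $\widehat P_T$ for which the display holds. If some $\widehat P_T(U)$ vanishes, the final estimator is set to zero.

For two observations $(T,Y)$ and $(T',Y')$ from one record, define
$$
V(t)=Y'+(Y-Y')\,\mathbf 1(T\in U)/\widehat P_T(U),\qquad t\in U,
$$
and put $\bar X(t)=\mathrm E\{V(t)\mid X\}$. Then
$$
\|\bar X-X\|_\infty\le2L/m,\qquad\|V-X\|_\infty\le m^C(1+|\varepsilon|+|\varepsilon'|).\tag{A.7}
$$
Disjoint pairs from the second half of a record give copies $V_1,\dots,V_d$. Given $X$, they are independent of one another and of the first half.

*Step 3: a signed law close to that of $X$.* A *coordinate* $\iota=(j,t)$ consists of a level $j\in\{j_0,\dots,j_1\}$ and a node $t$ of a cell of that level. With the convention $\Pi_{j_0-1}f=\widetilde X$, define the affine functionals
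$$
s_\iota(f)=\{f(t)-\Pi_{j-1}f(t)\}\big/(C_32^{-j\beta}).
$$
Then $\Pi_{j_1}f=\widetilde X+\sum_\iota s_\iota(f)\phi_\iota$. Here $\phi_\iota$ is $C_32^{-j\beta}$ times the Lagrange basis polynomial of $t$ on its cell, and zero elsewhere. By (A.7) and $\omega\le m$, we can choose $C_3$ so that
$$
|s_\iota(\bar X)|\le1\ \text{ if } j>j_0,\qquad|s_\iota(\bar X)|\le\Theta_I/2\ \text{ if } j=j_0\text{ and }t\in I.
$$

Let $\varrho_j$ be the kernel of Lemma 7 with parameters $p_j$ and $q$. On $\mathcal G$, consider the signed product measure
$$
\Xi=\bigotimes_\iota\varrho_j\{s_\iota(\bar X)\}.
$$
It satisfies $\|\Xi\|\le\Theta^{k/2}$, and it is a probability measure if $\Theta=1$.

To a vector $(a_\iota)$ attach the curve $\widetilde X+\sum_\iota a_\iota\phi_\iota$. Round its values at the nodes of level $j_1$ to the nearest points of $m^{-1}\mathbb Z\cap[-m,m]$, and interpolate. This maps $\Xi$ to a signed measure $\Xi'$ on a fixed finite set of piecewise polynomials. Outside $\mathcal G$, let $\Xi'$ be the point mass at the zero function. Put $\Gamma=\mathrm E\,\Xi'$.

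Draw $\check X$ from $\Xi'$ on $\mathcal G\cap\{\Theta=1\}$, and set $\check X=0$ otherwise. Let $\check P$ be its law. By (A.1), $\|\Gamma-\check P\|\le C/m$.

There are at most $Cm^{1/\beta}$ coordinates. By Lemma 7, each moves by more than $10/p_j$ with probability at most $4^{1-q}$. If none does, each level contributes an error of at most $C/\omega$. By (B1), the truncation at $\pm m$ matters with probability at most $C/m$. Hence
$$
\mathsf P\{\|\check X-X\|_\infty>C(\ln m)/\omega\}\le C/m .
$$
Lemma 1 now gives $|G(u,v;\check P)-G(u,v;P)|\le C(\ln m)/\omega$ for all $u,v$.

For a cell $I$ of level $j_1$, let $z_I(y_1,\dots,y_J)$ indicate that $\min_iy_i\le u$ and $\max_iy_i\ge v$ throughout $I$. Let $\Gamma_S$ be the marginal of $\Gamma$ on the cells in $S$. The polynomial in Theorem 4 is bounded by $2$, and it is within $1/m$ of $\prod_Iz_I$. Integrate it against $\Gamma^{\otimes J}$ and compare with $\check P^{\otimes J}$. We obtain
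$$
\sup_{u,v}\Big|\sum_S\gamma_S\int\prod_{I\in S}z_I\,\mathrm d\Gamma_S^{\otimes J}-G(u,v;P)\Big|\le C(\ln m)/\omega.\tag{A.8}
$$

*Step 4: estimating the marginals.* Let $S$ be admissible. The rounded curve on $S$ involves only the coordinates whose cells contain a member of $S$. Every factor of $\Xi$ has total mass one, so the other coordinates integrate out. The product of the remaining factors is a polynomial in the numbers $s_\iota(\bar X)$. By admissibility, its degree is at most $d$. Its coefficients are known signed measures whose norms sum to at most $6^d$.

Replace each monomial $s_{\iota_1}(\bar X)\cdots s_{\iota_i}(\bar X)$ by $s_{\iota_1}(V_1)\cdots s_{\iota_i}(V_i)$. This is unbiased given $X$ and the first half of the record. Then apply the map of Step 3, which depends only on $\widetilde X$. Outside $\mathcal G$, use the point mass at zero. We have constructed, from one record, an unbiased estimator $\widehat\Gamma_S$ of $\Gamma_S$.

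The coordinates of level $j_0$ in any one cell occur at most $d_{j_0}=k/2$ times in a monomial. By (A.7), on $\mathcal G$,
$$
\|\widehat\Gamma_S\|\le m^{Cd}\,\Theta^{k/2}\prod_{i=1}^d(1+|\varepsilon_i|+|\varepsilon_i'|).
$$
Conditional independence and (A.1) give $\mathrm E\|\widehat\Gamma_S\|^2\le m^{Cd}$.

Let $\bar\Gamma_S$ be the average of $\widehat\Gamma_S$ over the last $\lceil n/2\rceil$ records. An admissible set has at most $d$ members. Hence there are at most $m^{Cd}$ admissible sets, and each marginal lives on at most $m^{Cd}$ points. By Markov's inequality, $\|\bar\Gamma_S-\Gamma_S\|\le n^{-1/4}$ for all $S$, except with probability $m^{Cd}n^{-1/4}$.

Define $\widehat G(u,v)$ by putting $\bar\Gamma_S$ in place of $\Gamma_S$ in the sum in (A.8), and truncating to $[0,1]$. We have $\|\Gamma_S\|\le2$ and $\sum_S|\gamma_S|\le e^{Cd}$. Therefore
$$
\mathrm E\sup_{u,v}|\widehat G(u,v)-G(u,v;P)|\le C(\ln m)/\omega+m^{Cd}n^{-1/4}.
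$$
By (A.6), the last term is at most $1/m\le1/\omega$ when $c_0$ is small. □

### A.5. Proof of Theorem 5

(i) The distribution function of the maximum is $r\mapsto G(r,-\infty;P)$, with $J=1$. The upper bounds follow from A.1 and A.4, with the Dvoretzky–Kiefer–Wolfowitz inequality in place of Lemma 2. Each two-point construction used for $HD$ in A.2 separates $\mathsf P(\max X\le0)$ or $\mathsf P(\max X\le-1)$. These constructions give all the required lower bounds.

(ii) Every estimator has the same law under the two models. Their depths therefore differ by at most $2\mathcal R_{n,m}$, for every $n$. Let $n\to\infty$ in Theorem 3. The required pairs were constructed in A.2.5. □

### A.6. Auxiliary results on polynomials

Let $f$ be a polynomial of degree at most $k$ with $|f|\le1$ on $[-1,1]$. Bernstein's inequality [8, Chapter 4] states that $|f(z)|\le|z+\sqrt{z^2-1}|^k$ for complex $z$, with the branch of modulus at least one. In particular,
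$$
|f(y)|\le\big(|y|+\sqrt{y^2-1}\big)^k\quad(y\in\mathbb R,\ |y|\ge1),\qquad|f(z)|\le e^{k|z|}\quad(z\in\mathbb C).\tag{A.9}
$$
By Cauchy's estimate, each coefficient of $f$ is at most $3^k$ in absolute value. Their absolute values thus sum to at most $6^k$.

**Lemma 6.** *Let $R,d\ge1$ and $N\ge2$ be integers.*

*(i) Condition (A.2) can be met, with $R$ equal moments, for $\rho=1$ and $\zeta=6^{-R}$.*

*(ii) It can also be met, with $R$ equal moments, for $\zeta=1/16$ and some $\rho\ge c/\{R(\ln N)^2\}$.*

*(iii) There are distributions $\alpha_0,\alpha_1$ on $[0,1]$ with the same first $d$ moments, such that $\alpha_0(\{0\})\ge1/3$ and $\alpha_1$ is supported on $[1/(4d^2),1]$.*

**Proof.** Suppose that $|f(y_0)|\le B\sup_E|f|$ for all polynomials up to a given degree, where $E$ is compact. By the Hahn–Banach and Riesz theorems, $f(y_0)=\int f\,\mathrm d\tau$ for a signed measure $\tau$ on $E$ with $\|\tau\|\le B$. Taking $f=1$ shows that $\|\tau^+\|=1+\|\tau^-\|$. Let $\mathsf e$ be the point mass at $y_0$. The distributions $\tau^+/\|\tau^+\|$ and $(\mathsf e+\tau^-)/\|\tau^+\|$ have equal moments up to the given degree. The second has mass at least $1/B$ at $y_0$.

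For (i), take $E=[-1,0]$ and $y_0=1$. Then (A.9) gives $B=6^R$. For (iii), take $E=[1/(4d^2),1]$ and $y_0=0$. Then $B=\{(2d+1)/(2d-1)\}^d\le3$.

For (ii), let $f$ have degree at most $R$, with $|f|\le1$ on $[-1,0]$ and $|f|\le16N$ on $[0,1]$. By (A.9) on the circle $|z|=2/R$, its $i$th coefficient is at most $16e^2N(R/2)^i$ in absolute value. Put $k=\lceil\log_2(16e^2N)\rceil$. The Taylor polynomial of $f$ of degree $k$ is within $1$ of $f$ on $[-1/R,1/R]$. It is therefore bounded by $2$ on $[-1/R,0]$. By (A.9) it is bounded by $2e$ at $\rho=1/(4Rk^2)$. So $|f(\rho)|\le8$.

Apply the Hahn–Banach argument with the norm $\max\{\sup_{[-1,0]}|f|,\ \sup_{[0,1]}|f|/(16N)\}$. It gives a measure with $\|\tau\|\le8$ and $|\tau|((0,1])\le1/(2N)$. The two distributions above satisfy (A.2). □

**Lemma 7.** *For integers $p,q\ge1$ there is a polynomial $s\mapsto\varrho(s)$ of degree at most $pq$, whose coefficients are signed measures on $[-1,1]$ with norms summing to at most $6^{pq}$, such that:*

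*(i) $\varrho(s)$ has total mass one for every real $s$;*

*(ii) for $|s|\le1$, it is a probability measure that gives mass at most $4^{1-q}$ to $\{a:|a-s|>10/p\}$;*

*(iii) for $|s|>1$, $\|\varrho(s)\|\le(2|s|)^{pq}$.*

**Proof.** We use the generalized Jackson kernel [8]. Put $F(\theta)=|\sin(p\theta/2)/\{p\sin(\theta/2)\}|$, and let $U$ have density proportional to $F^{2q}$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree at most $pq$. Hence the law of $\cos(\theta+U)$ is a polynomial in $\cos\theta$ of degree at most $pq$. Call it $\varrho(\cos\theta)$.

We have $F\ge2/\pi$ for $|\theta|\le\pi/p$, and $F\le\pi/(p|\theta|)$ on $[-\pi,\pi]$. Integration gives $\mathsf P(|U|>\pi^2/p)\le\pi4^{-q}$, which proves (ii). Statement (i) is a polynomial identity that holds on $[-1,1]$, and hence everywhere. For the bounds on the norms, apply (A.9) and the bound $3^{pq}$ on each coefficient to the polynomials $s\mapsto\int\varphi\,\mathrm d\varrho(s)$ with $|\varphi|\le1$. □
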